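# Residual Growth and the Critical Line Search Tolerance of the Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the forward-backward method for a solvable convex problem $\min(f+g)$, with $f$ differentiable, when the stepsize is found by backtracking until $\alpha\|\nabla f(y)-\nabla f(x)\|\le\delta\|y-x\|$. One step multiplies the residual by at most $\sqrt{1+\delta^2}$, and we ask how far these factors can accumulate. In $\mathbb R^n$, as $n\to\infty$, the worst total growth is $\exp(\Theta(n))$ for each fixed $\delta\in(0,1)$, with a lower bound independent of $\delta$. For $\delta=1$ it is $\exp(\exp(\Theta(n)))$. This growth governs how large $\delta$ may be. Convergence was known for $\delta<1$; we prove that the critical tolerance in $\mathbb R^n$ is $1+\exp(-\exp(\Theta(n)))$. It exceeds one in every finite dimension, whereas in infinite dimensions every $\delta>1$ admits a periodic orbit. All our examples are smooth and strongly convex, with Lipschitz gradient. For the corrected algorithm of Suantai, Kankam and Cholamjiak, the growth is unbounded already in the plane.

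**Keywords:** convex minimization problem; forward-backward splitting method; line search; residual; periodic orbit

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem

$$\min_{x\in H}F(x),\qquad F=f+g. \tag{1}$$

Its solution set $S_*$ is always assumed to be nonempty, and we work under the following conditions.

**(A1)** $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, and $\operatorname{dom}g$ is a closed subset of $\operatorname{dom}f$.

**(A2)** $f$ is Fréchet differentiable on an open set containing $\operatorname{dom}g$, and $\nabla f$ is bounded and uniformly continuous on each bounded subset of $\operatorname{dom}g$.

The forward-backward method [1] iterates the map $J(x,\alpha)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x))$. When no Lipschitz constant of $\nabla f$ is available, $\alpha$ can be chosen by a rule that goes back to Tseng [2].

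**Linesearch 1.** Fix $\sigma>0$, $\theta\in(0,1)$ and a tolerance $\delta>0$. Given $x$, return the largest $\alpha$ in $\mathcal A=\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that

$$\alpha\|\nabla f(J(x,\alpha))-\nabla f(x)\|\le\delta\|J(x,\alpha)-x\|. \tag{2}$$

Such an $\alpha$ exists for every $x\in\operatorname{dom}g$ and every $\delta>0$ [3,4]. In 2016, Bello Cruz and Nghia studied the following method.

**Algorithm 1** ([3]). Let $x^0\in\operatorname{dom}g$. For $k\ge0$, obtain $\alpha_k$ from Linesearch 1 at $x^k$ and set $x^{k+1}=J(x^k,\alpha_k)$.

They proved weak convergence to a point of $S_*$ for $\delta<1/2$. Salzo [4] extended this to $\delta<1$, which is the largest range known to us. The sufficient decrease inequality behind these proofs degenerates at $\delta=1$, and for $\delta>1$ the objective can increase.

Suantai, Kankam and Cholamjiak later added a correction step.

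**Algorithm 2** ([5], Algorithm 4). Let $\gamma\in(0,2)$ and $\delta\in(0,1/2)$. With $\alpha_k$ as above, set $y^k=J(x^k,\alpha_k)$, stop if $y^k=x^k$, and otherwise compute

$$d_k=x^k-y^k-\alpha_k(\nabla f(x^k)-\nabla f(y^k)),\qquad x^{k+1}=x^k-\gamma(1-\delta)\frac{\|x^k-y^k\|^2}{\|d_k\|^2}\,d_k .$$

They examined the influence of $\delta$ numerically, and their convergence proof passes through the estimate

$$\|d_k\|^2\le(1+\delta^2)\|x^k-y^k\|^2. \tag{3}$$

This estimate has a meaning of its own. Define the *residual*

$$r_k=\|x^k-J(x^k,\alpha_k)\|/\alpha_k,$$

which equals $\|\nabla f(x^k)\|$ when $g=0$. Since $d_k/\alpha_k\in\partial F(y^k)$, (3) shows that an accepted forward-backward step multiplies the residual by at most $\sqrt{1+\delta^2}$. For a convex function with $L$-Lipschitz gradient, the gradient norm never increases along the gradient flow, nor along gradient descent with a constant stepsize at most $2/L$ (see [6]). It is therefore natural to ask: *can the factors permitted by (3) accumulate, and how far?*

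Fix $\sigma$ and $\theta$. Let $\Gamma_n(\delta)$ be the least $M\in[1,\infty]$ such that $r_k\le Mr_j$ for all $j\le k$ in every run of Algorithm 1 on every problem (1) in $\mathbb R^n$. Let $\delta_n$ be the supremum of the numbers $\bar\delta$ such that, for every tolerance $\delta\le\bar\delta$, all these runs converge to a solution. We prove that there are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$,

$$e^{c_0n}\le\Gamma_n(\delta)\le\Big(\frac6{1-\delta}\Big)^{6n+2}\qquad(0<\delta<1), \tag{4}$$

$$\exp(1.04^n)\le\Gamma_n(1)\le\exp(17^n), \tag{5}$$

$$\exp(-17^n)\le\delta_n-1\le\exp(-1.04^n). \tag{6}$$

Moreover, $\delta_n>1$ for every $n$. Thus the total growth is bounded in terms of $n$ and $\delta$ alone, with no Lipschitz assumption, but no choice of a small tolerance prevents it from being exponential in $n$. The doubly exponential growth at $\delta=1$ determines the size of the margin in (6).

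Counterexamples obtained by convex interpolation are well established. Bolte and Pauwels [7] showed that exact line search need not converge, and Goujaud, Dieuleveut and Taylor [8] constructed cycles of first-order methods. Our examples also use a snowflake curve [9], in the spirit of Whitney's arc of critical points [10], and the neighborliness of the trigonometric moment curve [11]. We know of no earlier form of (4)–(6).

Section 2 collects three auxiliary facts. Section 3 proves the upper bounds on the growth and the convergence theorem. Section 4 constructs the examples and treats Algorithm 2, and Section 5 concludes.

## 2. Preliminaries

We use the monotonicity of subdifferentials and the inclusion

$$\frac{x-J(x,\alpha)}{\alpha}-\nabla f(x)\in\partial g(J(x,\alpha)). \tag{7}$$

The first lemma is a perturbed form of the classical fact that $\mathbb R^n$ contains at most $2n$ unit vectors with pairwise nonpositive inner products.

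**Lemma 1.** *Let $e_1,\dots,e_m$ be unit vectors in $\mathbb R^n$ such that $\sum_{l\ne i}\max\{\langle e_i,e_l\rangle,0\}\le b$ for each $i$. Then $m\le2(1+b)n$.*

**Proof.** Write the Gram matrix as $W=I+P-Q$, where $P$ and $Q$ are the entrywise positive and negative parts of $W-I$. Then $\|P\|\le b$. For a unit vector $\xi\in\mathbb R^m$, let $|\xi|$ be the vector of absolute values of its entries. From $|\xi|^TW|\xi|\ge0$ we get $|\xi|^TQ|\xi|\le1+b$. Hence $\xi^TW\xi\le1+b+|\xi|^TQ|\xi|\le2(1+b)$. Since $W$ has trace $m$ and rank at most $n$, the claim follows. $\square$

Call a function *regular* if it is $C^\infty$, strongly convex, and has a globally Lipschitz gradient. Consider a finite family of triples $(x^t,v^t,\varphi_t)$, each consisting of a point, a slope and a value. A vector $u$ is *admissible at $t$* if

$$\varphi_s>\varphi_t+\langle u,x^s-x^t\rangle\qquad\text{for all }s\ne t.$$

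The family is *compatible* if each $v^t$ is admissible at $t$. The next lemma is a standard form of convex interpolation (compare [12]).

**Lemma 2.** *For every compatible family in $\mathbb R^n$ there is a regular $f$ with $f(x^t)=\varphi_t$ and $\nabla f(x^t)=v^t$ for all $t$.*

**Proof.** Put $f_0(x)=\max_t\{\varphi_t+\langle v^t,x-x^t\rangle+\frac\mu2\|x-x^t\|^2\}$. For small $\mu>0$, only the $t$-th term is active near $x^t$. The function $f_0-\frac\mu2\|\cdot\|^2$ is a maximum of finitely many affine functions. Convolve it with a smooth even probability density of sufficiently small support, and add $\frac\mu2\|\cdot\|^2$ back. The result is regular and agrees with $f_0$ near each $x^t$. $\square$

Finally, Assouad's theorem says that $[0,1]$ with the metric $|t-s|^{1/2}$ has a bi-Lipschitz embedding into a Euclidean space. After translation and scaling, it gives the following statement.

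**Lemma 3** ([9]). *There are $d\in\mathbb N$, $a>0$ and a continuous map $\phi:[0,1]\to\mathbb R^d$ such that $\phi(0)=0$, $\|\phi(t)\|\le1/2$ and $\|\phi(t)-\phi(s)\|^2\ge a|t-s|$ for all $s,t$.*

## 3. Main Results

Throughout this section, (A1)–(A2) hold and $(x^k)$ is generated by Algorithm 1. Put

$$p^k=\frac{x^k-x^{k+1}}{\alpha_k},\qquad v^{k+1}=p^k-\nabla f(x^k)+\nabla f(x^{k+1}),\qquad a_k=\langle v^{k+1},p^k\rangle .$$

Thus $r_k=\|p^k\|$. We begin with one-step estimates of the kind used in [3–5].

**Lemma 4.** *We have $v^{k+1}\in\partial F(x^{k+1})$. For all $\alpha>0$ and $z\in H$,*

$$\|x^{k+1}-J(x^{k+1},\alpha)\|/\alpha\le\|v^{k+1}\|\le\sqrt{1+\delta^2}\,r_k, \tag{8}$$

$$a_k\ge(1-\delta)r_k^2,\qquad 2a_k\ge\|v^{k+1}\|^2+(1-\delta^2)r_k^2, \tag{9}$$

$$F(z)\ge F(x^{k+1})+\langle p^k,z-x^k\rangle+\alpha_ka_k. \tag{10}$$

*In particular, $r_{k+1}\le\|v^{k+1}\|$ and $F(x^k)-F(x^{k+1})\ge\alpha_ka_k$.*

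**Proof.** By (7), $s=p^k-\nabla f(x^k)\in\partial g(x^{k+1})$, which gives the inclusion. The test (2) reads $\|v^{k+1}-p^k\|\le\delta r_k$, and this yields (9). Monotonicity of $\nabla f$ gives $\langle v^{k+1}-p^k,p^k\rangle\le0$, and hence the second inequality in (8).

For the first, let $p=(x^{k+1}-J(x^{k+1},\alpha))/\alpha$. By (7) and the monotonicity of $\partial g$, we have $\langle v^{k+1}-p,p\rangle\ge0$, so $\|p\|\le\|v^{k+1}\|$.

Finally, (10) is the sum of the three inequalities

$$\begin{aligned}f(z)&\ge f(x^k)+\langle\nabla f(x^k),z-x^k\rangle,\\ f(x^k)&\ge f(x^{k+1})+\alpha_k\langle\nabla f(x^{k+1}),p^k\rangle,\\ g(z)&\ge g(x^{k+1})+\langle s,z-x^k\rangle+\alpha_k\langle s,p^k\rangle.\qquad\square\end{aligned}$$

Set

$$M_n=(20n)^{2\cdot16^n}.$$

**Theorem 1.** *Let $H=\mathbb R^n$ and $j\le k$.*

*(i) If $\delta<1$, then $r_k\le\big(6/(1-\delta)\big)^{6n+2}\,r_j$.*

*(ii) If $\delta^2\le1+1/(8M_n^2)$, then $r_k\le M_nr_j$.*

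**Proof.** We show that a larger growth would produce too many directions with nearly nonpositive inner products. Define levels $R_1>\dots>R_m>2$ as follows.

- In case (i), let $\kappa=1/(1-\delta)$, $q=33\kappa^2$, $m=3n+1$ and $R_i=q^{m+1-i}$.
- In case (ii), let $K=400n^2$, $m=2n+1$ and $R_i=K^{4^{m-i}}$.

In both cases $R_1$ is at most the constant in the statement. Suppose that $r_N>R_1r_j$ for some $N>j$, and take the first such $N$. Put $h=r_N$, so that $r_t\le h$ for $j\le t\le N$.

Let $k_i-1$ be the last index $t\in[j,N]$ with $r_t\le h/R_i$. Then $k_1\le\dots\le k_m$, and (8) gives

$$r_t>h/R_i\quad(k_i\le t\le N),\qquad r_{k_i}\le\|v^{k_i}\|\le2h/R_i<h.$$

In particular, $k_i<N$. For $k_i\le t<N$, it follows from (9) and $\|v^{t+1}\|\ge r_{t+1}$ that

$$a_t\ge\frac{h\,r_t}{\kappa R_i}\ \text{ in case (i)},\qquad a_t\ge\frac12\Big(\frac{h^2}{R_i^2}-\frac{h^2}{8M_n^2}\Big)\ge\frac{h^2}{4R_i^2}\ \text{ in case (ii)}. \tag{11}$$

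Hence $F(x^t)$ decreases strictly for $k_1\le t\le N$. Define

$$w_i=x^{k_i}-x^N,\quad D_i=\|w_i\|,\quad\Delta_i=F(x^{k_i})-F(x^N),\quad T_i=\sum_{t=k_i}^{N-1}\alpha_t,\quad\Lambda_i=\sum_{t=k_i}^{N-1}\alpha_tr_t .$$

Since $v^{k_i}\in\partial F(x^{k_i})$, we have

$$0<\Delta_l\le\Delta_i\le2hD_i/R_i\qquad(i\le l). \tag{12}$$

In particular, $D_i>0$.

Let $i<l$ and $k_l\le t<N$. By (10), $\langle p^t,x^{k_i}-x^t\rangle\le F(x^{k_i})-F(x^{t+1})\le\Delta_i$. Also, $\|x^t-x^N\|\le\Lambda_l$. Since $w_l=\sum_{t=k_l}^{N-1}\alpha_tp^t$, we obtain

$$\langle w_i,w_l\rangle=\sum_{t=k_l}^{N-1}\alpha_t\big(\langle p^t,x^{k_i}-x^t\rangle+\langle p^t,x^t-x^N\rangle\big)\le T_l\Delta_i+\Lambda_l^2. \tag{13}$$

*Case (i).* By (11), $\Delta_l\ge h\Lambda_l/(\kappa R_l)$. Applying (12) to the pairs $(l,l)$ and $(i,l)$ gives

$$\Lambda_l\le2\kappa D_l,\qquad\Lambda_l\le2\kappa D_iR_l/R_i,\qquad T_l\le R_l\Lambda_l/h\le2\kappa R_lD_l/h.$$

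So (13) yields $\langle w_i,w_l\rangle\le8\kappa^2q^{i-l}D_iD_l$. Lemma 1 applies to the vectors $w_i/D_i$ with $b=16\kappa^2/(q-1)\le1/2$. It gives $m\le3n$, a contradiction.

*Case (ii).* By (11), $\Delta_l\ge h^2T_l/(4R_l^2)$. Together with $\Lambda_l\le hT_l$ and (12), this gives

$$T_l\le8R_lD_l/h,\qquad\Lambda_l\le8R_lD_l,\qquad\Lambda_l\le8R_l^2D_i/R_i.$$

Since $R_i=R_{i+1}^4\ge R_l^4$, (13) yields

$$\frac{\langle w_i,w_l\rangle}{D_iD_l}\le\frac{16R_l+64R_l^3}{R_i}\le\frac{80}{K}.$$

Lemma 1 applies with $b=160n/K=2/(5n)$. It gives $m\le2n+4/5$, again a contradiction. $\square$

The bound on the growth can now replace the missing sufficient decrease inequality. A step that gives too little decrease must reduce the residual so much that it never recovers.

**Theorem 2.** *Let $H=\mathbb R^n$ and $\delta^2\le1+1/(8M_n^2)$. Then $(x^k)$ converges to a point of $S_*$.*

**Proof.** Write $M=M_n$, and let $I$ be the set of indices $k$ with $\|v^{k+1}\|\le r_k/(2M)$. If $k\in I$ and $t>k$, Theorem 1 gives $r_t\le Mr_{k+1}\le r_k/2$. Hence $\sum_{k\in I}r_k^2<\infty$.

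By (9), $a_k\ge-r_k^2$ for all $k$, and $a_k\ge r_k^2/(16M^2)$ for $k\notin I$. Therefore

$$F(x^{k+1})\le F(x^k)-\frac{\alpha_kr_k^2}{16M^2}+\varepsilon_k,$$

where $\varepsilon_k=2\sigma r_k^2$ for $k\in I$ and $\varepsilon_k=0$ otherwise. Since $F$ is bounded below and $\sum\varepsilon_k<\infty$, the sequence $(F(x^k))$ converges and $\sum\alpha_kr_k^2<\infty$.

For $z\in S_*$, (10) gives

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\alpha_k\big(F(x^{k+1})-F(z)\big)+3\sigma\alpha_kr_k^2 .$$

Thus $\|x^k-z\|$ converges for each $z\in S_*$, and $\sum\alpha_k(F(x^{k+1})-\min F)<\infty$.

If $\sum\alpha_k=\infty$, then $F(x^k)\to\min F$. The bounded sequence $(x^k)$ then has a cluster point in $S_*$, and it converges to that point.

Suppose that $\sum\alpha_k<\infty$. Since $r_k\le Mr_0$, the sequence converges to some $\bar x\in\operatorname{dom}g$. For large $k$ we have $\alpha_k<\sigma$, so the trial stepsize $\hat\alpha_k=\alpha_k/\theta$ was rejected. Put $\hat x^k=J(x^k,\hat\alpha_k)$ and $\hat p^k=(x^k-\hat x^k)/\hat\alpha_k$. By (8), $(\hat p^k)$ is bounded, and so $\hat x^k\to\bar x$. The rejection and (A2) give

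$$\delta\|\hat p^k\|<\|\nabla f(\hat x^k)-\nabla f(x^k)\|\to0.$$

Hence the vectors $\hat p^k-\nabla f(x^k)+\nabla f(\hat x^k)\in\partial F(\hat x^k)$ tend to zero. The graph of $\partial F$ is closed, so $\bar x\in S_*$. $\square$

## 4. Worst-Case Examples

In this section $g=0$, and $\sigma>0$ and $\theta\in(0,1)$ are arbitrary. The test (2) becomes

$$\|\nabla f(x-\alpha\nabla f(x))-\nabla f(x)\|\le\delta\|\nabla f(x)\|.$$

### 4.1. Chains

Consider a compatible family with nonzero slopes. We call $t\to s$ a *$\delta$-link* if

$$x^s=x^t-\alpha v^t\ \text{ for some }\alpha\in\mathcal A,\qquad\|v^s-v^t\|\le\delta\|v^t\|.$$

For $\delta\le1$, a link satisfies $\langle v^s,v^t\rangle\ge0$, and therefore

$$\varphi_t>\varphi_s+\alpha\langle v^s,v^t\rangle\ge\varphi_s. \tag{14}$$

A *$\delta$-chain* is such a family, indexed by $0,\dots,N$, in which every $t\to t+1$ is a $\delta$-link. Its *gain* is $\|v^N\|/\|v^0\|$.

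Chains are preserved by translating the points or the values. They are also preserved by the *scaling* $(x,v,\varphi)\mapsto(\mu x,\mu v,\mu^2\varphi)$ with $\mu>0$, and by the *shrinking* $(x,v,\varphi)\mapsto(\theta^jx,v,\theta^j\varphi)$ with $j\in\mathbb N$. Shrinking makes a chain as small as we wish without changing its slopes.

A link need not use the largest acceptable stepsize. One extra dimension deals with this.

**Lemma 5.** *Given a compatible family in $\mathbb R^{n-1}$ with nonzero slopes, there is a regular $f$ on $\mathbb R^n$ with $\nabla f(x^t,0)=(v^t,0)$ and the following property. If some $\delta$-link starts at $t$, then Algorithm 1 moves from $(x^t,0)$ to $(x^s,0)$ for some $\delta$-link $t\to s$.*

*Consequently, for $\delta\le1$, a $\delta$-chain in $\mathbb R^{n-1}$ with gain $G$ yields a run in $\mathbb R^n$ with $r_k=Gr_0$ for some $k$.*

**Proof.** Let $f_1$ interpolate the family as in Lemma 2, and let $\underline\alpha$ be the smallest stepsize used by a link. Let $Y$ be the finite set of points $x^t-\alpha v^t$, with $\alpha\in\mathcal A$ and $\alpha\ge\underline\alpha$, that are not points of the family. Fix $B>\delta\max_t\|v^t\|$. The triples

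$$\big((x^t,0),(v^t,0),\varphi_t\big),\qquad\big((y,0),(\nabla f_1(y),B),f_1(y)\big)\quad(y\in Y)$$

are compatible, because $f_1$ is strictly convex and all the points have last coordinate zero. Let $f$ interpolate them.

If a link starts at $t$, the line search at $(x^t,0)$ accepts a stepsize at least $\underline\alpha$. It rejects every point of $Y\times\{0\}$, by the choice of $B$. So the accepted step is a link.

For a chain with $\delta\le1$, (14) shows that the values decrease with the index, and then that every link increases the index. Hence the run from the first point reaches the last one. $\square$

The next lemma changes the slope by means of very short steps.

**Lemma 6.** *Let a $\delta$-chain end at index $N$ with slope $u_0$. Let $u_1,\dots,u_m$ be nonzero vectors, admissible at $N$, such that*

$$\langle u_j,u_i\rangle<\|u_i\|^2\quad(0\le i<j\le m),\qquad\|u_{j+1}-u_j\|\le\delta\|u_j\|\quad(0\le j<m).$$

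*Then the chain can be extended by $m$ triples with slopes $u_1,\dots,u_m$.*

**Proof.** Choose $\tau$ with $\max_{j\ge1}\langle u_j,u_0\rangle<\tau<\|u_0\|^2$. Append the triple $(x^N-\alpha u_0,\,u_1,\,\varphi_N-\alpha\tau)$ with a small $\alpha\in\mathcal A$. We need the old slopes to remain admissible, and $u_1,\dots,u_m$ to be admissible at $N+1$. The required inequalities between the indices $N$ and $N+1$ are exactly the inequalities defining $\tau$. Those between $s<N$ and $N+1$ hold by continuity when $\alpha$ is small. Now repeat the argument with $u_1$ in place of $u_0$. $\square$

### 4.2. Exponential Growth for Every Tolerance

**Theorem 3.** *There are absolute constants $b>0$ and $d\in\mathbb N$ such that, for every $\delta\in(0,1]$ and $q\in\mathbb N$, the space $\mathbb R^{1+qd}$ contains a $\delta$-chain with gain $e^{bq}$. Hence, for $n\ge2$,*

$$\Gamma_n(\delta)\ge\exp\big(b\lfloor(n-2)/d\rfloor\big).$$

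**Proof.** Take $\phi$, $a$ and $d$ from Lemma 3, and put $b=a/4$. For $t\in[0,1]$, define

$$u(t)=e^{bt}\big(\sqrt{1-\|\phi(t)\|^2},\ \phi(t)\big)\in\mathbb R^{1+d}.$$

Then $\|u(t)\|=e^{bt}$. For $s<t$, the cosine of the angle between $u(s)$ and $u(t)$ is at most $1-a(t-s)/2\le e^{-2b(t-s)}$. Therefore

$$\langle u(t),u(s)\rangle<\|u(s)\|^2\qquad(s<t). \tag{15}$$

Taking $s=0$ shows that the first coordinate $\lambda(t)$ of $u(t)$ lies in $(0,1)$ for $t>0$.

Suppose that $u$ has been defined on $[0,j]$, with $\|u(j)\|=e^{bj}$, and satisfies (15). For $t\in[0,1]$, put

$$u(j+t)=\lambda(t)u(j)+e^{b(j+t)}\phi(t),$$

where $\phi(t)$ occupies $d$ new coordinates. This piece is a scaled isometric copy of the first, so (15) holds on $[j,j+1]$. For $s<j$ we have $\langle u(j+t),u(s)\rangle=\lambda(t)\langle u(j),u(s)\rangle<\|u(s)\|^2$.

By induction we obtain a continuous curve $u:[0,q]\to\mathbb R^{1+qd}$ with $\|u(t)\|=e^{bt}$ that satisfies (15). Sample it so finely that consecutive samples are within distance $\delta$. Apply Lemma 6 to the single triple $(0,u(0),0)$, at which every vector is admissible. The last assertion follows from Lemma 5. $\square$

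### 4.3. Doubly Exponential Growth and Periodic Orbits

At $\delta=1$, a chain can be used to turn a small slope into a prescribed large one.

**Lemma 7.** *Let $E$ and $E'$ be orthogonal Euclidean spaces, and suppose that $E'$ contains a $1$-chain with gain $G$. Let $c\in E$ and $\beta>0$.*

*(a) There is a $1$-chain in $E\oplus E'$ all of whose slopes have $E$-component $c$. The $E'$-components of its first and last slopes have norms $\beta$ and $G\beta$.*

*(b) If $p\in E\setminus\{0\}$, $\langle p,c\rangle<\|c\|^2$ and $\|p-c\|\le G\beta$, then this chain can be extended by two triples whose slopes have $E$-component $p$, the last slope being $p$ itself.*

**Proof.** Scale the given chain $(y^t,u^t,\psi_t)_{t=0}^N$ so that $\|u^0\|=\beta$. Let $T_t$ be the sum of its first $t$ stepsizes, and put

$$x^t=y^t-T_tc,\qquad v^t=u^t+c,\qquad\varphi_t=\psi_t-T_t\|c\|^2 .$$

For $u\in E'$ and $z\in E$, we have

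$$\varphi_s-\varphi_t-\langle u+z,x^s-x^t\rangle=\psi_s-\psi_t-\langle u,y^s-y^t\rangle+(T_t-T_s)\big(\|c\|^2-\langle z,c\rangle\big). \tag{16}$$

Taking $u=u^t$ and $z=c$ shows compatibility. The links persist because $\|v^t\|\ge\|u^t\|$. This proves (a).

For (b), take $t=N$ and $z=p$ in (16), first with $u=u^N$ and then with $u=0$. Since $\psi_s>\psi_N$ for $s<N$ by (14), both $u^N+p$ and $p$ are admissible at $N$. The vectors

$$u_0=u^N+c,\qquad u_1=u^N+p,\qquad u_2=p$$

satisfy the inner product conditions of Lemma 6. They also satisfy $\|u_1-u_0\|\le G\beta\le\|u_0\|$ and $\|u_2-u_1\|\le\|u_1\|$. So Lemma 6 applies. $\square$

We shall glue chains together as follows. Let $(X_l,\Phi_l)$ be finitely many *sites*, with $X_l\in E$ and $\Phi_l\in\mathbb R$, and attach to each a chain $\mathcal C_l$ in $E\oplus E'$. Suppose that the $E$-component $z$ of each slope of $\mathcal C_l$ satisfies

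$$\Phi_k>\Phi_l+\langle z,X_k-X_l\rangle\qquad(k\ne l). \tag{17}$$

Shrink and translate each $\mathcal C_l$ so that its points are close to $X_l$ and its values are close to $\Phi_l$. By continuity, the union is compatible once they are close enough.

The next lemma is the main construction. It takes many long steps along the chords of a star polygon. Each step lands at a small slope, which is a constant factor larger than the previous landing slope. A shrunken copy of the old chain then turns this slope into the next chord.

**Lemma 8.** *There is an absolute constant $G_0>1$ with the following property. If $\mathbb R^n$ contains a $1$-chain with gain $G\ge G_0$, then $\mathbb R^{n+6}$ contains a $1$-chain with gain at least $G^{4/3}$.*

**Proof.** Let $E'=\mathbb R^n$ and $E=\mathbb C^3$, with its real inner product. Put $\rho=5/4$. Let $K$ be the largest odd integer with $4K^9\rho^K\le G$, and put $A=K^9\rho^K$. As $G\to\infty$, we have $K\to\infty$ and $\rho^K=G^{1-o(1)}$. We assume throughout that $G$ is large.

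**Step 1: the polygon.** Let $\zeta=\pi/K$, $\chi=\pi-\zeta$ and $\omega=e^{i\chi}$. Since $K$ is odd, $\omega$ is a primitive $K$-th root of unity. With $\epsilon=1/(2K)$, put

$$Z_l=(\omega^l,\epsilon\omega^{2l},\epsilon\omega^{3l})\qquad(l\in\mathbb Z).$$

Then $\|Z_k-Z_l\|\le3$, and the isometry $U=\operatorname{diag}(\omega,\omega^2,\omega^3)$ maps $Z_l$ to $Z_{l+1}$. All congruences below are modulo $K$. We claim that

$$\langle Z_l-Z_{l+1},Z_k-Z_l\rangle\le-6/K^2\qquad(k\not\equiv l). \tag{18}$$

By symmetry, take $l=0$. The number $s=k\chi$ lies in $2\zeta\mathbb Z\setminus2\pi\mathbb Z$, so $s+\zeta/2$ is at distance at least $3\zeta/2$ from $2\pi\mathbb Z$. The first complex coordinate therefore contributes

$$2\cos\tfrac\zeta2\,\big(\cos(s+\tfrac\zeta2)-\cos\tfrac\zeta2\big)\le-2\sin^2\zeta\le-8/K^2.$$

The other two contribute at most $8\epsilon^2=2/K^2$ together. This proves (18).

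Next, there are unit vectors $\nu_l\in E$ and an absolute constant $b_0>0$ such that

$$\langle\nu_l,Z_{l\pm1}-Z_l\rangle=0,\qquad\langle\nu_l,Z_k-Z_l\rangle\le-b_0K^{-7}\quad(k\not\equiv l,\,l\pm1). \tag{19}$$

To see this, consider $Q(s)=\prod_{j=-1}^1(1-\cos(s-j\chi))$. It is a trigonometric polynomial of degree three, with $0\le Q\le8$ and $Q(0)=0$. Hence $Q(k\chi)=\langle w,Z_k-Z_0\rangle$ for some $w\in E$ with $\|w\|=O(K)$. Moreover, $Q(\pm\chi)=0$. For $k\not\equiv0,\pm1$, each factor of $Q(k\chi)$ is at least $1-\cos2\zeta\ge8/K^2$. So $\nu_l=-U^lw/\|w\|$ satisfies (19).

**Step 2: sites and slopes.** Put $p_l=A(Z_l-Z_{l+1})$ for $l\in\mathbb Z$, and let $N=K-2$. For $0\le l\le N$, define

$$X_l=\sigma AZ_l,\qquad\Phi_l=-8\sigma\sum_{j=0}^{l-1}\rho^j .$$

Then $X_{l+1}=X_l-\sigma p_l$ for $l<N$, and $|\Phi_k-\Phi_l|\le32\sigma\rho^K$.

The first complex coordinates of $p_{l-1}$ and $p_l$ have modulus at least $A$. The sine of the angle between them is $\sin\zeta\ge2/K$. Hence there is a vector $t_l$ in the first coordinate plane with

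$$\langle t_l,p_{l-1}\rangle=7\rho^{l-1},\qquad\langle t_l,p_l\rangle=9\rho^l,\qquad\|t_l\|\le8K\rho^K/A\le1 .$$

Since $\|t_l+\nu_l\|\le2$, we can choose $\mu_l\ge1$ so that $c_l=t_l+\mu_l\nu_l$ has squared norm $10\rho^l$. By (19), $\nu_l$ is orthogonal to $p_{l-1}$ and $p_l$. Thus

$$\langle c_l,p_{l-1}\rangle=7\rho^{l-1},\qquad\langle c_l,p_l\rangle=9\rho^l,\qquad\|c_l\|^2=10\rho^l. \tag{20}$$

We check that both $z=p_l$ and $z=c_l$ satisfy (17). For $z=p_l$, (18) gives

$$\langle p_l,X_k-X_l\rangle\le-6\sigma A^2/K^2<-32\sigma\rho^K.$$

For $z=c_l$ and $k=l\pm1$, inequality (17) reduces by (20) to $7<8<9$. Every other $k\ne l$ in $[0,N]$ satisfies $k\not\equiv l,\,l\pm1$, and then (19) gives

$$\langle c_l,X_k-X_l\rangle\le\sigma A\big(3\|t_l\|-b_0K^{-7}\big)\le\sigma\rho^K(24K-b_0K^2)<-32\sigma\rho^K .$$

**Step 3: gluing.** For $l<N$, let $\mathcal C_l$ be the chain of Lemma 7(b) with $c=c_l$, $p=p_l$ and $\beta=\rho^{l/2}$. The hypotheses hold by (20) and because $\|p_l-c_l\|\le4A\le G$. Let $\mathcal C_N$ be the chain of Lemma 7(a) with $c=c_N$ and $\beta=\rho^{N/2}$.

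Shrink all these chains by a factor $\theta^j$, and give $\mathcal C_l$ the first value $\Phi_l$. Start $\mathcal C_0$ at $X_0$. Start $\mathcal C_{l+1}$ at the last point of $\mathcal C_l$ minus $\sigma p_l$. As $j\to\infty$, the points and values of $\mathcal C_l$ tend to $X_l$ and $\Phi_l$. So the union is compatible for large $j$.

The last slope of $\mathcal C_l$ is $p_l$ for $l<N$. The first slope $v$ of $\mathcal C_{l+1}$ satisfies $\|v\|^2=11\rho^{l+1}$ and $\langle v,p_l\rangle=7\rho^l$. Therefore

$$\|v-p_l\|^2-\|p_l\|^2=(11\rho-14)\rho^l<0.$$

Thus consecutive chains are joined by $1$-links, and their union is a $1$-chain. Its gain is at least $G\rho^{N/2}/\sqrt{11}=G^{3/2-o(1)}$, which exceeds $G^{4/3}$ for large $G$. $\square$

**Theorem 4.** *There is an absolute constant $n_0$ such that the following statements hold for $n\ge n_0$.*

*(i) For $\delta=1$, there are a regular $f$ on $\mathbb R^n$ and a run of Algorithm 1 with $r_k\ge\exp(1.04^n)\,r_0>0$ for some $k$.*

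*(ii) For each $\delta\ge1+\exp(-1.04^n)$, there is a regular $f$ on $\mathbb R^n$ for which Algorithm 1 has a nonconstant periodic orbit.*

**Proof.** Theorem 3 gives a $1$-chain with gain at least $G_0$ in some fixed dimension. By Lemma 8, each six further dimensions multiply the logarithm of the gain by at least $4/3$. Since $(4/3)^{1/6}>1.04$, for all large $n$ there is a $1$-chain in $E'=\mathbb R^{n-3}$ with gain

$$G\ge\exp(1.04^n)\ge8.$$

Lemma 5 now gives (i).

For (ii), let $E=\mathbb R^2$, and put

$$A=G/2,\qquad p=(A,0),\qquad c=\big(1/(2A),\,1\big).$$

Then $\langle p,c\rangle=1/2<\|c\|^2$ and $\|p-c\|\le G$. Let $\mathcal C$ be a shrunken copy of the chain of Lemma 7(b) with $\beta=1$, and give it the first value $0$. Let $\xi$ be its last point minus its first point. Translate $\mathcal C$ so that its first point is

$$x^0=(\sigma p-\xi)/2.$$

Let $\mathcal C'$ be its image under $(x,v,\varphi)\mapsto(-x,-v,\varphi)$.

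The sites $(\pm\sigma p/2,\,0)$ satisfy (17), because $\langle c,p\rangle>0$ and $\langle p,p\rangle>0$. Hence $\mathcal C\cup\mathcal C'$ is compatible when $\mathcal C$ is small enough.

The step of size $\sigma$ from the last point of $\mathcal C$ ends at $x^0+\xi-\sigma p=-x^0$, which is the first point of $\mathcal C'$. If $v^0$ is the first slope of $\mathcal C$, then

$$\|-v^0-p\|^2=\Big(A+\frac1{2A}\Big)^2+2\le A^2+4\le\delta^2\|p\|^2,$$

because $\delta\ge1+1/G\ge1+2/A^2$. So this step is a $\delta$-link. By symmetry, there is also a $\delta$-link from the end of $\mathcal C'$ to the start of $\mathcal C$.

A link therefore starts at every triple of this family in $\mathbb R^{n-1}$. By Lemma 5, there is a regular $f$ on $\mathbb R^n$ for which the iteration maps a finite set into itself. It has no fixed point in that set, since the slopes are nonzero. Hence it has a nonconstant periodic orbit. $\square$

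For large $n$ we have $17M_n^2\le\exp(17^n)$, and $\sqrt{1+1/(8M_n^2)}\ge1+1/(17M_n^2)$. Thus Theorems 1–4 prove (4)–(6), after enlarging $n_0$ if necessary. They also show that the bound on $\delta$ in [4] cannot be raised in a general Hilbert space.

**Corollary 1.** *Let $H$ be infinite-dimensional and $\delta>1$. There is a regular $f$ on $H$ for which Algorithm 1, with $g=0$, has a nonconstant periodic orbit. In particular, weak convergence fails.*

**Proof.** Choose $n\ge n_0$ with $\delta\ge1+\exp(-1.04^n)$, and write $H=\mathbb R^n\oplus H'$. Add $\frac12\|\cdot\|^2$ on $H'$ to the function of Theorem 4(ii). $\square$

### 4.4. The Effect of the Correction Step

Algorithm 2 applies the test (2) at $y^k$ but continues from $x^{k+1}$. For this reason, (3) does not control its residuals, and Theorem 1 has no analogue for it.

**Proposition 1.** *For all parameters allowed in Algorithm 2 and every $B>0$, there are a regular $f$ on $\mathbb R^2$ and a run of Algorithm 2, with $g=0$, such that $r_1\ge Br_0>0$.*

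**Proof.** Choose $\tau\in(0,\delta)$ with $1-\tau\ne\gamma(1-\delta)$, and let $f_1(s)=\tau s^2/(2\sigma)$ on $\mathbb R$. Starting from $x^0=1$, the line search accepts $\sigma$, and

$$r_0=\tau/\sigma,\qquad y^0=1-\tau,\qquad x^1=1-\frac{\gamma(1-\delta)\tau}{1-\tau}.$$

The points $x^0,y^0,x^1$ are distinct. Place them on the first axis of $\mathbb R^2$, and prescribe there the values and first partial derivatives given by $f_1$. Prescribe the partial derivative in the second coordinate to be $0$ at $x^0$ and $y^0$, and $Br_0$ at $x^1$. These data are compatible. For the function given by Lemma 2, the first iteration is unchanged and $r_1=\|\nabla f(x^1)\|\ge Br_0$. $\square$

## 5. Conclusions

For Algorithm 1 in $\mathbb R^n$, the worst growth of the residual is exponential in $n$ for each fixed $\delta<1$ and doubly exponential at $\delta=1$. Under (A1)–(A2), and when a minimizer exists, the algorithm converges for a range of tolerances beyond one. The width of this range is doubly exponentially small in $n$. These are worst-case statements: the examples depend on $n$ and on the line search parameters, and we have not bounded their condition numbers. The bases $1.04$ and $17$ are not optimized, and we have not determined the exact values of $\delta_n$. In infinite dimensions, weak convergence holds for $\delta<1$ by [4] and can fail for every $\delta>1$ by Corollary 1. The single value $\delta=1$ is not decided there by our arguments.

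## References

1. Combettes, P.L.; Wajs, V.R. Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.* **2005**, *4*, 1168–1200.
2. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
3. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
4. Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **2017**, *27*, 2153–2181.
5. Suantai, S.; Kankam, K.; Cholamjiak, P. A novel forward-backward algorithm for solving convex minimization problem in Hilbert spaces. *Mathematics* **2020**, *8*, 42.
6. Barzilai, G.; Shamir, O.; Zamani, M. Are convex optimization curves convex? *arXiv* **2025**, arXiv:2503.10138.
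7. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **2022**, *195*, 553–603.
8. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Syst. Lett.* **2023**, *7*, 2485–2490.
9. Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **1983**, *111*, 429–448.
10. Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.* **1935**, *1*, 514–517.
11. Gale, D. Neighborly and cyclic polytopes. In *Convexity*; Proc. Sympos. Pure Math. 7; American Mathematical Society: Providence, RI, USA, 1963; pp. 225–232.
12. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **2017**, *161*, 307–345.
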